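# On the Optimal Error Exponent of Observer Trajectory Planning for Stationary and Constant Velocity Targets with Bearings in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In observer trajectory planning, a sensor that measures only the direction to a target is steered so as to minimise the expected posterior variance. Singh, Kantas, Vo, Doucet and Evans analysed a stochastic gradient search over open loop trajectories for this criterion. This report determines how fast the criterion can decay when the observer uses feedback and may come arbitrarily close to the target. The unit line-of-sight vector is observed for a time $T$ in white noise of intensity $\sigma^2$, and the observer has bounded acceleration. The target is stationary or has constant velocity. Its $k\ge2$ unknown parameters have a bounded, compactly supported prior density that is bounded below on some ball. We prove that the optimal expected posterior variance of any coordinate is $\exp\{-T/((k+2)\sigma^2)+o(T)\}$. The same method gives the exact exponent of the optimal mean absolute error in noisy bisection, for a uniform prior and any known error probability in $(0,1/2)$.

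## 1 The Main Algorithm and its Convergence

Observer trajectory planning (OTP) is usually approached by optimising a Fisher information surrogate [7, 10, 11] or by training a controller numerically [12]. Singh et al. [14, 15] work with the expected posterior variance itself. Their convergence result concerns the gradient of a sample approximation of this criterion over open loop trajectories. Its conditions are verified for an observer that stays away from the target. It does not say how small the criterion can be made.

We answer this question, at the level of the exponent, for stationary and constant velocity targets whose bearing is observed in white noise (Theorem 7). In the plane, the optimal values are $e^{-T/(4\sigma^2)+o(T)}$ and $e^{-T/(6\sigma^2)+o(T)}$ respectively. Any positive bound on the observer's acceleration is allowed, and the prior must satisfy the conditions in the abstract. Without feedback, or with a fixed standoff distance, the decay is at best polynomial (Proposition 8).

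This section presents the algorithm for a general observation model, together with a lower bound. Section 2 gives a discrete time variant for noisy bisection. Section 3 states the results for OTP, and Section 4 proves them.

The closest earlier work is on noisy bisection, which is the bearings problem on a line. Horstein [8] proposed querying the posterior median, and Waeber, Frazier and Henderson [17] proved that its mean absolute error decays geometrically. Burnashev and Zigangirov [3] used a tempered posterior to bound the probability of error at one prescribed resolution. The moment bounds derived from their result [5, 16] do not match the known lower bounds.

The exponent we obtain is Gallager's function. It is known as a converse bound in parameter modulation [9] and in fixed-delay communication with feedback [13]. In [13] it is attained for erasure channels and channels with positive zero-error capacity, and our channels are of neither kind. We know of no earlier determination of the optimal exponent for either problem treated here.

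**Notation 1** *The Euclidean norm is $|\cdot|$, and $\|\mu-\nu\|=\int|d\mu-d\nu|$. The letters $C,c$ denote positive constants that do not depend on the horizon and may change from line to line. The horizon is always taken sufficiently large. Time arguments are dropped when no confusion can arise.*

Let $X$ be uniform on $Q=[0,1]^k$, and consider the $R^d$-valued observation
$$dY_t=u_t(X)\,dt+dW_t,\qquad |u_t(x)|=1,\qquad 0\le t\le T, \tag{1}$$
where $W$ is a standard Brownian motion. The field $u_t(\cdot)$ is the control. It is jointly measurable and progressive for the filtration $\mathcal F_t$ generated by $Y$ and auxiliary random numbers.

We use a reference probability $\bar P$ under which $Y$ is a Brownian motion, and write $\bar E_s=\bar E(\cdot|\mathcal F_s)$. The law given $X=x$ is $P_x=L_T(x)\bar P$, where
$$L_t(x)=\exp\Big(\int_0^tu_s(x)\cdot dY_s-\frac t2\Big).$$
For a cube $B$, let $L_t(B)=\int_BL_t(x)dx$. Let $\pi^B_t$ be the probability on $B$ with density $L_t/L_t(B)$, and put $m_B=\int u_t\,d\pi_t^B$. The stochastic Fubini theorem and Itô's formula give
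$$d\log L_t(B)=m_B\cdot dY_t-\tfrac12|m_B|^2dt. \tag{2}$$

Fix a moment $0<p\le k$ and put
$$\beta=\frac{k}{k+p}\ge\frac12,\qquad R=\frac{1-\beta}2=\frac p{2(k+p)}. \tag{3}$$
The algorithm has the parameters
$$\varepsilon=1/\lceil\log T\rceil,\qquad K=T^{12},\qquad\kappa=T^{30k},\qquad\lambda=T^{-9/10}.$$

A posterior that occupies a small volume can still have a large variance, because it may consist of distant narrow modes. We therefore keep one term for each pair of well separated regions, using a decomposition of the kind introduced in [4].

A *cell* is a dyadic subcube of $Q$ whose side lies in $[e^{-T},T^{-15}]$. There are at most $2T$ side lengths, and the largest cells are called *top cells*. Two cells of the same side $\ell$ are *separated* if their centres are at least $K\ell$ apart. A *pair* is an ordered pair $j=(B,B')$ of separated cells that are either top cells or have parents that are not separated. Let $\rho_j$ be the diameter of $B\cup B'$. The following facts are immediate.

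(a) If $|x-x'|>CKe^{-T}$, then $(x,x')\in B\times B'$ for some pair. (Take the largest side at which their cells are separated.)

(b) A cell of side $\ell$ that is not a top cell belongs to at most $CK^k$ pairs, and these have $\rho_j\le CK\ell$.

The pairs are arranged in *groups* $g$. A pair of top cells is a group by itself. The remaining pairs are grouped according to the top cell that contains $B$. There are at most $T^C$ groups. Define
$$V_j=\rho_j^p\sqrt{L_t(B)L_t(B')},\qquad z_j=\log V_j. \tag{4}$$

These terms are combined by means of the functions
$$\phi(y)=\frac{(1+y)^\varepsilon-1}{\varepsilon},\qquad w(y)=y\phi'(y),\qquad\theta(y)=\frac{yw'(y)}{w(y)}=\varepsilon+\frac{1-\varepsilon}{1+y}.$$
The function $\phi$ is concave, nearly linear for small $y$ and nearly logarithmic for large $y$. The function $w$ increases from $0$ to $\infty$. Direct calculation gives
$$\theta\le1,\qquad|y\theta'|\le\theta,\qquad w(\theta-\varepsilon)\le\min(w,1). \tag{5}$$
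Since $(1+y)^\varepsilon\le1+w(y)$ and $y\le(1+y)w(y)$, we also have
$$\sum_jw(y_j)\le M\quad\Longrightarrow\quad\sum_jy_j\le M(1+M)^{1/\varepsilon}. \tag{6}$$

The potential of a group has the form of an optimised certainty equivalent [2],
$$G_g=\min_\gamma\Big\{\gamma+\frac1{\beta\kappa}\sum_{j\in g}\phi\big(e^{\beta(z_j-\gamma)}\big)\Big\}. \tag{7}$$
Let $\gamma_g$ be the minimiser, and put $y_j=e^{\beta(z_j-\gamma_g)}$, $w_j=w(y_j)$ and $\theta_j=\theta(y_j)$. The minimiser is the unique solution of $\sum_{j\in g}w_j=\kappa$, and it is a smooth function of the $z_j$. Finally, set
$$G=\frac1\lambda\log\sum_ge^{\lambda G_g},\qquad\Omega_g=e^{\lambda(G_g-G)},$$
$$\mu^g_t=\sum_{j\in g}\frac{w_j}\kappa\,\frac{\pi_t^B+\pi_t^{B'}}2,\qquad\mu_t=\sum_g\Omega_g\mu_t^g,\qquad m_t=\int u_t\,d\mu_t. \tag{8}$$
Both $\mu^g_t$ and $\mu_t$ are probability measures on $Q$ with densities.

The algorithm chooses the control so as to keep $m_t$ close to zero. For bearings, this means steering towards the geometric median of the target position under $\mu_t$. The first order change of $G$ then nearly vanishes, as in potential-based on-line prediction [6]. The weights $\Omega_g$ move on a slow timescale, which will allow an observer with bounded acceleration to keep up.

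### 1.1 Convergence of the estimation error

Consider non-negative progressive processes $Z$, one for each $T$, with a common bound. We call $Z$ *negligible* if
$$\bar E\exp\Big(a\int_0^TZ_t\,dt\Big)=e^{o(T)}\qquad\text{for every }a>0.$$
By the Cauchy–Schwarz inequality, a sum of two negligible processes is negligible.

The following condition is sufficient. There are disjoint deterministic intervals $I$ of length at most one, covering all but $o(T)$ of $[0,T]$, such that
$$\bar E_{\inf I}\int_IZ_t\,dt\le\delta_T|I|,\qquad\delta_T\to0. \tag{9}$$
To see this, use $e^{az}\le1+C_az$ for bounded $z\ge0$ and condition successively.

Call a cell *split* at time $t$ if $|m_B|^2<1-\varepsilon$. Let $n_j\in\{0,1,2\}$ be the number of split cells in the pair $j$.

**Assumption 1** The following process is negligible:
$$Z_t=\sum_g\Omega_g\sum_{j\in g}\frac{\min(w_j,1)\,1_{\{n_j\ge1\}}+w_j\,1_{\{n_j=2\}}}\kappa. \tag{10}$$

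**Assumption 2** The process $|m_t|$ is negligible.

We first bound the drift of $G$, then relate $G$ to the estimation error, and record the conclusion as a lemma. By (2),
$$dz_j=v_j\cdot dY_t-\tfrac12c_j\,dt,\qquad v_j=\frac{m_B+m_{B'}}2,\qquad c_j=\frac{|m_B|^2+|m_{B'}|^2}2,$$
and $|v_j|^2\le c_j\le1$. Let a dot denote differentiation with respect to $(z_j)$ in a direction $(h_j)$. Differentiating (7) and the equation $\sum w_j=\kappa$ gives
$$\dot\gamma_g=\frac{\sum w_j\theta_jh_j}{\sum w_j\theta_j},\qquad\dot G_g=\sum\frac{w_j}\kappa h_j,\qquad\ddot G_g=\frac\beta\kappa\sum w_j\theta_j(h_j-\dot\gamma_g)^2\le\frac\beta\kappa\sum w_j\theta_jh_j^2. \tag{11}$$
By Itô's formula, the diffusion coefficient of $G_g$ is $\int u_t\,d\mu^g_t$, and its drift is at most
$$-\frac1{2\kappa}\sum_{j\in g}w_jc_j(1-\beta\theta_j).$$

We claim that
$$w_jc_j(1-\beta\theta_j)\ge w_j(1-\beta-2\varepsilon)-\min(w_j,1)1_{\{n_j\ge1\}}-w_j1_{\{n_j=2\}}. \tag{12}$$

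- If $n_j=0$, then $c_j\ge1-\varepsilon$ and $\theta_j\le1$, which gives (12).
- If $n_j=1$, then $c_j\ge(1-\varepsilon)/2\ge1-\beta-\varepsilon$ by (3). Also $w_jc_j\beta\theta_j\le w_j\theta_j\le\varepsilon w_j+\min(w_j,1)$ by (5). This is the only place where $p\le k$ is used.
- If $n_j=2$, the left side is non-negative and the right side is not positive.

Passing from the $G_g$ to $G$ averages the coefficients with weights $\Omega_g$ and adds at most $\lambda/2$ to the drift. Hence
$$G(T)\le G(0)-(R-\varepsilon-\lambda/2)T+\int_0^Tm_t\cdot dY_t+\frac12\int_0^TZ_t\,dt. \tag{13}$$

At time zero, a pair of side $\ell$ has $V_j=\rho_j^p\ell^k$. By (b) and the identity $\beta(p+k)=k$, the pairs of any side below the top satisfy
$$\sum V_j^\beta\le CK^k\ell^{-k}\big((CK\ell)^p\ell^k\big)^\beta\le T^C.$$
Thus $\sum_{j\in g}V_j^\beta\le T^C$ for every group. Since $\phi(y)\le y$, the choice $\gamma=C\log T$ in (7) shows that $G_g(0)\le C\log T$. Therefore $G(0)\le C\lambda^{-1}\log T=o(T)$.

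The exponential of $2\int m_t\cdot dY_t-2\int|m_t|^2dt$ has mean one. So (13), the Cauchy–Schwarz inequality and the two assumptions give
$$\bar Ee^{G(T)}\le e^{-RT+o(T)}\Big\{\bar E\exp\int_0^T\big(2|m_t|^2+Z_t\big)dt\Big\}^{1/2}=e^{-RT+o(T)}. \tag{14}$$

Now let $\hat X$ be drawn from the posterior at time $T$. Using (a) and $L_T(B)L_T(B')/L_T(Q)\le\sqrt{L_T(B)L_T(B')}$, we obtain
$$E|X-\hat X|^p=\bar E\iint|x-x'|^p\frac{L_T(x)L_T(x')}{L_T(Q)}\,dx\,dx'\le\bar E\sum_jV_j(T)+(CKe^{-T})^p. \tag{15}$$
Since $\gamma_g\le G_g\le G$, implication (6) gives
$$\sum_{j\in g}V_j=e^{\gamma_g}\sum_{j\in g}y_j^{1/\beta}\le e^G\big(\kappa(1+\kappa)^{1/\varepsilon}\big)^{1/\beta}\le e^{G+C\log^2T}.$$
There are at most $T^C$ groups, and $R<p$. Together with (14), this proves the following.

**Lemma 2** *Let $0<p\le k$. If the control satisfies Assumptions 1 and 2, then $E|X-\hat X|^p\le e^{-RT+o(T)}$.*

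To verify the assumptions, we will need to know that the weights do not change abruptly.

**Lemma 3** *The following hold for every control.*

*(i) The drift and diffusion coefficients of $G_g$ have norm at most one.*

*(ii) For $j\in g$, let $\Lambda_j$ be the supremum over $s\le t\le\min(s+1,T)$ of*
$$\max\{1,\Omega_g(t)/\Omega_g(s)\}\,\max\{1,w_j(t)/w_j(s)\}.$$
*Then $\bar E_s\Lambda_j^2\le C$.*

*(iii) If $0\le t-s\le1$, then $\bar E_s\|\mu^g_t-\mu^g_s\|\le C\sqrt{t-s}$.*

**Proof.** Part (i) follows from (11). Differentiating $\sum w_j=\kappa$ twice gives
$$\ddot\gamma_g\sum w_j\theta_j=\beta\sum w_j\big(\theta_j^2+y_j\theta'(y_j)\big)(h_j-\dot\gamma_g)^2.$$
If all $|h_j|\le1$, then $|\dot\gamma_g|\le1$, and $|\ddot\gamma_g|\le8$ by (5). Again by (5), $\log w(y)$ has first and second derivatives bounded by one as a function of $\log y$. So $\log w_j$ is an Itô process whose coefficients are bounded by $C$. The same is true of $\log\Omega_g$, by (i), and of $\log(L_t(x)/L_t(B))$, by (2).

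If $U$ is any Itô process with coefficients bounded by $C$, standard exponential martingale estimates give
$$\bar E_s\sup_{s\le t\le s+1}e^{4|U_t-U_s|}\le C,\qquad\bar E_s|e^{U_t-U_s}-1|\le C\sqrt{t-s}\quad(t-s\le1).$$
The first bound gives (ii). At each $x$, the density of $\mu_t^g$ is a sum of terms of the form $e^{U_t}$. Apply the second bound to each term, sum, and integrate over $x$ to get (iii). ■

### 1.2 A lower bound

The next lemma is a continuous form of Arıkan's guessing argument [1]; see also [9]. It holds for every $p>0$, with $\beta=k/(k+p)$ and $R=(1-\beta)/2$.

**Lemma 4** *Consider any control. Let $Q'\subset Q$ be measurable, and let $S:Q'\to(0,\infty)$ be an $\mathcal F_T$-measurable random function with $\int_{Q'}S^{-k}dx\le M$ for a constant $M$. Then*
$$\int_{Q'}E_x\,S(x)^p\,dx\ge\mathrm{vol}(Q')^{1/\beta}M^{-p/k}e^{-RT}.$$

**Proof.** The left side equals $\bar E\int_{Q'}L_TS^p$. Since $p\beta/(1-\beta)=k$, Hölder's inequality gives
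$$\int_{Q'}L_T^\beta\le\Big(\int_{Q'}L_TS^p\Big)^\beta M^{1-\beta}.$$
Raise this to the power $1/\beta$ and take expectations. The result follows from Jensen's inequality and $\bar EL_T(x)^\beta=e^{-\beta RT}$. ■

**Remark 5** *Take $S(x)=|x-\hat X|+e^{-T}$, for which $M=CT$. It follows that $E|X-\hat X|^p\ge cT^{-p/k}e^{-RT}$ for every control and every estimate. This covers a cooperative transmitter that knows $X$, sees $Y$, and sends any signal of unit amplitude.*

## 2 A Variant of the Main Algorithm

On a line, a bearing is a sign. In this case the method also works in discrete time, at every noise level.

Let $X$ be uniform on $[0,1]$. At each of $N$ epochs, the observer chooses $A_n\in[0,1]$ using the earlier answers. It receives $Y_n=\mathrm{sign}(X-A_n)$, flipped independently with a known probability $\alpha\in(0,1/2)$. For $p>0$ and $\beta=1/(1+p)$, define $R_p$ by
$$e^{-\beta R_p}=\tfrac12\big((2\alpha)^\beta+(2-2\alpha)^\beta\big). \tag{16}$$

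**Theorem 6** *Suppose that*
$$R_p<-\tfrac14\log\big(4\alpha(1-\alpha)\big), \tag{17}$$
*which is true for every $\alpha$ when $0<p\le1$. Then the infimum over policies and estimates satisfies*
$$cN^{-p}e^{-NR_p}\le\inf E|X-\hat X|^p\le N^Ce^{-NR_p}.$$
*In particular, the optimal mean absolute error is $\big(\tfrac12+\sqrt{\alpha(1-\alpha)}\big)^N$ up to polynomial factors.*

The mean absolute error bound derived from [3] in [5] has the same base and the power $N/2$.

**Proof.** The number $e^{-R_p}$ is a power mean of order $\beta$, so $R_p$ increases with $p$. Also $R_p\le p\log2$. With $\zeta=2\sqrt{\alpha(1-\alpha)}<1$, we have $e^{-R_1}=(1+\zeta)/2>\sqrt\zeta$. This proves (17) for $p\le1$.

Let the $Y_n$ be independent fair signs under $\bar P$. The likelihood ratio $L_n(x)$ is a product of factors $2\alpha$ and $2-2\alpha$, and $\bar EL_N(x)^\beta=e^{-\beta NR_p}$. The proof of Lemma 4, with $S(x)=|x-\hat X|+4^{-N}$ and $M=CN$, gives the lower bound.

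For the upper bound, let a pair $j=(B,B')$ consist of the two halves of a dyadic interval of length $\rho_j\in\{1,2^{-1},\dots,2^{1-N}\}$. Define $V_j$ by (4), and put
$$y_j=(e^{nR_p}V_j)^\beta,\qquad F_n=\sum_j\phi(y_j).$$
The parameter $\varepsilon$ in $\phi$ is now a constant, to be chosen below. Each length contributes at most one to $F_0$, so $F_0\le N$.

A query at $A$ multiplies $y_j$ by a factor $\xi_j$ that depends on the answer. In this proof, "mean" refers to the average over the two answers.

If $A$ is not interior to $B\cup B'$, then $\xi_j$ has mean one by (16). By concavity, the mean of $\phi(y_j\xi_j)$ is at most $\phi(y_j)$.

At most $N$ pairs remain. In each, one half lies entirely on one side of $A$, and the logarithm of its likelihood factor has mean $\log\zeta$. The other half has factors $1\pm b$ with $|b|\le1-2\alpha$, whose logarithms have non-positive mean. Thus $|\log\xi_j|\le C$, and the mean of $\log\xi_j$ is at most $\beta(R_p+\frac12\log\zeta)$, which is negative by (17).

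We can therefore fix $\varepsilon\in(0,1)$, depending only on $\alpha$ and $p$, so that $\xi_j^\varepsilon$ has mean at most one for all such pairs. Since
$$(y^\varepsilon-1)/\varepsilon\le\phi(y)\le y^\varepsilon/\varepsilon,$$
the mean of $\phi(y_j\xi_j)$ is then at most $\phi(y_j)+1/\varepsilon$.

Let $F^\pm(A)$ be the two possible values of $F_{n+1}$. We have shown that their mean is at most $F_n+N/\varepsilon$, for every $A$. The function $F^+-F^-$ is continuous and takes opposite values at $A=0$ and $A=1$. Let $A_{n+1}$ be its smallest zero. Then
$$F_N\le N+N^2/\varepsilon$$
for every sequence of answers.

Since $w\le\phi$, implication (6) gives $\sum_jV_j\le N^Ce^{-NR_p}$. As in (15), a draw from the posterior satisfies $E|X-\hat X|^p\le2\bar E\sum_jV_j+2^{-Np}$. ■

## 3 Trajectory Planning Problem

Let $d\ge2$. The target position $r_t(X)\in R^d$ is determined by a parameter $X\in R^k$ in one of two ways:
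$$\begin{aligned}&\text{stationary:}&&r_t(x)=x,&&k=d;\\&\text{constant velocity:}&&r_t(x)=x^{(1)}+tx^{(2)},&&k=2d.\end{aligned} \tag{18}$$

**Assumption 3** The law of $X$ has bounded support and a bounded density. This density is bounded away from zero on some ball.

The observer position $A_t$ has a given initial value and velocity, and must satisfy
$$|\ddot A_t|\le a_{\max} \tag{19}$$
for a fixed $a_{\max}>0$. A *policy* chooses the acceleration from past observations. It may be randomised and may depend on $T$. There is no bound on the speed and no minimum distance to the target.

### 3.1 Bearings-only Tracking

Write $u(z)=z/|z|$, and let $u(0)$ be a fixed unit vector. The observation process is
$$dY_t=u\big(r_t(X)-A_t\big)\,dt+\sigma\,dW_t. \tag{20}$$
If the line of sight is held fixed for a time $\Delta\gg\sigma^2$, the increment of $Y$ gives the bearing with an approximately Gaussian error of variance $\sigma^2/\Delta$. In this sense (20) is a continuous time counterpart of the sampled model in [14].

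For a unit vector $\psi\in R^k$, which may depend on $T$, define
$$J_p(T)=\inf E\,|\psi\cdot X-\hat\psi|^p,$$
where the infimum is over policies and estimates $\hat\psi$. Thus $J_2(T)$ is the smallest achievable expected posterior variance of the test function $\psi\cdot X$.

**Theorem 7** *Consider the model (18)–(20) under Assumption 3. For every $0<p\le k$,*
$$\lim_{T\to\infty}-\frac1T\log J_p(T)=\frac p{2(k+p)\sigma^2}.$$
*In particular, $J_2(T)=\exp\{-T/((k+2)\sigma^2)+o(T)\}$. The same limit holds for the optimal value of $E|X-\hat X|^p$. The lower bound on $J_p(T)$ holds for every $p>0$, and without the constraint (19).*

A coordinate of the final position $r_T(X)$ is a multiple of some $\psi\cdot X$, by a factor between $1$ and $1+T$. It therefore has the same exponent.

Comparison with Remark 5 shows that a passive target is located at the same exponential rate as a cooperative one that transmits $X$ with the same amplitude and perfect feedback. The next result shows that both feedback and close approach are needed.

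**Proposition 8** *In the setting of Theorem 7, restrict the infimum to open loop policies. Then $J_p(T)\ge cT^{-16p}$. The same is true if it is restricted to policies that satisfy $\inf_t|r_t(X)-A_t|\ge r_{\min}$ almost surely, for a fixed $r_{\min}>0$.*

**Remark 9** *Theorem 7 identifies the exponent only. The policy in its proof uses exponentially many cells and is not proposed as a practical method. We do not determine the exponent for $p>k$, or for planar bearings sampled at a fixed rate, and we do not treat maneuvering targets. The power in Proposition 8 has not been optimised.*

## 4 Proof of Theorem 7

Rescaling time reduces the problem to $\sigma=1$. A translation, a change to a uniformly moving frame in the constant velocity case, and a rescaling of space then place the support of $X$ in $Q$. These operations change $a_{\max}$ and the losses by constant factors. The model is now (1) with $u_t(x)=u(r_t(x)-A_t)$.

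Since the prior density is bounded, it suffices to prove the upper bound for the uniform prior and the loss $|X-\hat X|^p$. By Lemma 2, we need a policy that obeys (19) and satisfies Assumptions 1 and 2. We will repeatedly use
$$|u(z)-u(z')|\le2|z-z'|/|z|. \tag{21}$$

Say that $x$ is *$\ell$-near* at time $t$ if $|r_t(x)-A_t|\le T^4\ell$.

**Lemma 10** *Let $|x-x'|\ge K\ell$. For any observer path, the set of $t\le T$ at which both $x$ and $x'$ are $\ell$-near has length at most $T^{-6}$.*

**Proof.** Put $z=x-x'$. At such a time, $|r_t(z)|\le2T^4\ell$. For a stationary target this is impossible. For constant velocity, if it happens at all, then
$$K\ell\le|z^{(1)}|+|z^{(2)}|\le2T^4\ell+(T+1)|z^{(2)}|.$$
Hence $|z^{(2)}|\ge T^{11}\ell/2$. The set of such times has length at most $4T^4\ell/|z^{(2)}|\le8T^{-7}$. ■

### 4.1 Verifying Assumption 1

This assumption holds for every policy. Call a cell of side $\ell$ *near* if its centre is $\ell$-near. On a cell that is not near, $u_t$ varies by at most $CT^{-3}$, by (21). So every split cell is near.

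Fix a unit interval $I=[s,s+1]$. Define $Z^*_t$ as in (10), but with $\Omega_g$ and $w_j$ frozen at time $s$, and with near cells counted in place of split cells. Then
$$Z_t\le TZ^*_t+2\sum_g\Omega_g(s)\sum_{j\in g}\frac{w_j(s)}\kappa\Lambda_j1_{\{\Lambda_j>T\}}. \tag{22}$$
By Lemma 3(ii), the last term has conditional mean at most $C/T$.

By Lemma 10, the terms $w_j1_{\{n_j=2\}}$ contribute at most $T^{-6}$ to $\int_IZ^*_t\,dt$.

For the other terms, fix a group and a side length. For a cell $B$ of this side, let $e_B$ be the sum of $\min(w_j(s),1)$ over the pairs of the group to which $B$ belongs. Then $e_B\le CK^k$ and $\sum_Be_B\le2\kappa$. Each cell fails to be separated from at most $CK^k$ cells. Expanding the square and applying Lemma 10 to the separated cells gives
$$\int_I\Big(\sum_{B\text{ near at }t}e_B\Big)^2dt\le C\kappa K^{2k}+4\kappa^2T^{-6}\le C\kappa^2T^{-6}.$$

Apply the Cauchy–Schwarz inequality, sum over the at most $2T$ side lengths, and average over the groups. This gives $\int_IZ^*_t\,dt\le CT^{-2}$. By (22), condition (9) holds with $\delta_T=C/T$.

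### 4.2 Verifying Assumption 2

We describe the policy for a constant velocity target. For a stationary target, replace the ratio $t/s$ below by one and let the line (24) be constant. No collisions, in the sense defined below, then occur.

The observer follows straight lines at constant velocity and joins them by transits. Suppose two such lines differ by $D$ in position and $v$ in velocity. Cubic interpolation joins them in a time $\tau$ with acceleration at most
$$6D/\tau^2+4v/\tau. \tag{23}$$

The timetable is deterministic.

- The observer coasts until time $T^{5/6}$. The remaining time is divided into *blocks* of length $T^{2/3}$.
- A block begins with a long transit of length $T^{3/5}$. The rest of the block is divided into *windows* of length $\varepsilon^4$.
- A window consists of $\varepsilon^{-3}$ *steps* of length $\Delta=\varepsilon^7$. A step begins with a short transit of length $T^{-1/15}$.

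The observer also coasts through any remainder too short for a full block or window. Transits and coasting take a total time $o(T)$.

#### 4.2.1 The slow timescale

In a block that starts at time $s$, freeze the group weights and set
$$\nu_t=\sum_g\Omega_g(s)\mu_t^g.$$
By Lemma 3(i) and the exponential martingale inequality, no $G_g$ moves by more than $T^{17/20}$ within any block, except on an event of $\bar P$-probability at most $T^C\exp(-cT^{31/30})$. Off this event,
$$\|\mu_t-\nu_t\|\le\sum_g|\Omega_g(t)-\Omega_g(s)|\le C\lambda T^{17/20}=CT^{-1/20}.$$
So $\|\mu_t-\nu_t\|$ is negligible, where we put $\nu_t=\mu_t$ outside the blocks. It remains to make $|\int u_t\,d\nu_t|$ negligible.

Let $b$ minimise $\int|r_s(x)-b|\,\mu_s(dx)$, and define the *anchor line* $b_t=(t/s)b$. The point $b$ lies in $r_s(Q)$. So the anchor line has bounded velocity and stays within $CT$ of the origin.

The observer joins the anchor line during the long transit. All lines used by the policy have bounded velocity and stay within $CT$ of the origin. Hence (23) applies with $D\le CT$ and $v\le C$, and the acceleration needed tends to zero.

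Put $f_t(a)=\int|r_t(x)-a|\,\nu_t(dx)$. We claim that, throughout the block and for all $a$,
$$\Big|f_t(a)-\int\big|(t/s)r_s(x)-a\big|\,\mu_s(dx)\Big|\le CT^{-1/6}.$$
If $g$ is a pair of top cells, then $\mu^g_t$ always gives mass $1/2$ to each cell. For any other group, $\mu^g_t$ is supported in a fixed set of diameter at most $CKT^{-15}$. So $\nu_t$ and $\mu_s$ can be coupled within distance $CT^{-3}$, which changes $r_t$ by at most $CT^{-2}$. Moreover,
$$|r_t(x)-(t/s)r_s(x)|=\frac{t-s}s\,|x^{(1)}|\le CT^{-1/6}.$$
This proves the claim. The second integral in it is minimised at $b_t$, so
$$f_t(b_t)\le\min_af_t(a)+CT^{-1/6}.$$

#### 4.2.2 The fast timescale

Consider a step that starts at time $t_n$, and write $\nu=\nu_{t_n}$. Let $a_n$ minimise
$$f_{t_n}(a)+\varepsilon|a-b_{t_n}|.$$
The law of $r_{t_n}(x)$ under $\nu$ has a density. So $f_{t_n}$ is differentiable and strictly convex, and the minimiser is unique. The optimality condition and the last bound of Section 4.2.1 give
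$$\Big|\int u\big(r_{t_n}(x)-a_n\big)\,\nu(dx)\Big|\le\varepsilon,\qquad|a_n-b_{t_n}|\le CT^{-1/6}/\varepsilon.$$

We now choose a velocity that preserves this balance during the step. Say that $x$ and $x'$ *collide* at $t_n$ if
$$\Delta\,|x^{(2)}-x'^{(2)}|>\varepsilon\,|r_{t_n}(x)-r_{t_n}(x')|.$$
Let $q_n$ be the $\nu\otimes\nu$-probability of a collision.

Put $D(x)=|r_{t_n}(x)-a_n|$. Its law has no atoms, so it has a sublevel set $H$ with $\nu(H)=\varepsilon$. By averaging, the points $x_0\in H$ for which
$$\nu\{x:x\text{ collides with }x_0\}\le q_n/\varepsilon$$
form a set of positive measure. Draw $x_0$ from $\nu$ conditioned on this set. During the short transit, the observer joins the line
$$a(t)=a_n+(t-t_n)\,\frac{a_n-x_0^{(1)}}{t_n}, \tag{24}$$
and it follows this line for the rest of the step.

During the step, (24) differs from the anchor line by at most $CT^{-1/6}/\varepsilon$ in position and $CT^{-5/6}$ in velocity. By (23) with $\tau=T^{-1/15}$, the acceleration in the short transits tends to zero. Thus (19) holds for large $T$.

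Suppose $x\notin H$ does not collide with $x_0$. Then $D(x_0)\le D(x)$, and during the step the vector $r_t(x)-a(t)$ moves by at most
$$\Delta\Big|x^{(2)}-x_0^{(2)}+\frac{r_{t_n}(x_0)-a_n}{t_n}\Big|\le\varepsilon\big(D(x)+D(x_0)\big)+\varepsilon D(x_0)\le3\varepsilon D(x).$$
By (21), its direction changes by at most $6\varepsilon$. The other points $x$ have mass at most $\varepsilon+q_n/\varepsilon$. Hence, after the short transit,
$$\Big|\int u_t\,d\nu_t\Big|\le9\varepsilon+2q_n/\varepsilon+\|\nu_t-\nu_{t_n}\|. \tag{25}$$

Fix $x$ and $x'$ with different velocities, and let $t^*$ be their time of closest approach. Then
$$|r_t(x)-r_t(x')|\ge|x^{(2)}-x'^{(2)}|\,|t-t^*|.$$
So they collide only if $|t_n-t^*|<\Delta/\varepsilon$. This happens in at most $3/\varepsilon$ steps, which is a fraction $3\varepsilon^2$ of a window. Points with equal velocities never collide.

Let a window start at time $s'$. By Lemma 3(iii), $\bar E_{s'}\|\nu_t-\nu_{s'}\|\le C\varepsilon^2$ throughout the window. Comparing each $\nu_{t_n}$ with $\nu_{s'}$, we find that the average of $\bar E_{s'}q_n$ over the window is at most $C\varepsilon^2$.

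By (25), the process $|\int u_t\,d\nu_t|$ satisfies (9) on the windows, with $\delta_T=C\varepsilon+T^{-1/15}/\Delta$. This verifies Assumption 2 and proves the upper bound in Theorem 7.

### 4.3 Verifying the lower bound

Remark 5 concerns the whole vector $X$. For a single coordinate, we show that an accurate estimate forces the observer to come close to the target. Its path then reveals all the coordinates, and Lemma 4 applies.

Fix any $p>0$, any policy (not necessarily obeying (19)) and any estimate. Write $J=E|\psi\cdot X-\hat\psi|^p$. Let $Q'$ be concentric with the ball in Assumption 3 and have half its radius. Let $\ell_0$ be a power of two smaller than the radius of $Q'$. Below, $\ell$ runs over the powers of two in $[e^{-T},\ell_0]$.

Let $N_\ell$ be the random set of $x\in Q'$ that are $\ell$-near for a total time greater than $T^{-2}$. Suppose $N_\ell$ contains $n$ points at mutual distances at least $K\ell$. Lemma 10 and Bonferroni's inequality give
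$$T\ge nT^{-2}-n^2T^{-6}/2.$$
This fails for $n=\lceil2T^3\rceil$. So $N_\ell$ is covered by fewer than that many balls of radius $K\ell$, and
$$\mathrm{vol}(N_\ell)\le CT^3(K\ell)^k. \tag{26}$$

Put $x'=x+\ell\psi$ and $h_t=u_t(x')-u_t(x)$. If $x$ is not $\ell$-near at time $t$, then $|h_t|\le4T^{-3}$ by (21). Hence $\int_0^T|h_t|^2dt\le5T^{-2}$ on the event $\{x\notin N_\ell\}$. Under $P_x$,
$$\log\frac{L_T(x')}{L_T(x)}=\int_0^Th_t\cdot dW_t-\frac12\int_0^T|h_t|^2dt.$$
The exponential martingale inequality therefore gives
$$P_x\big(x\notin N_\ell,\ L_T(x)>3L_T(x')\big)\le e^{-T^2/40}.$$

The estimate is at distance at least $\ell/2$ from one of $\psi\cdot x$ and $\psi\cdot x'$. So, as in Le Cam's two point method,
$$P_x(x\notin N_\ell)\le P_x\big(|\hat\psi-\psi\cdot x|\ge\ell/2\big)+3P_{x'}\big(|\hat\psi-\psi\cdot x'|\ge\ell/2\big)+e^{-T^2/40}.$$
Integrate over $Q'$, and use Markov's inequality and the lower bound on the prior density. This gives
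$$\ell^p\int_{Q'}P_x(x\notin N_\ell)\,dx\le CJ+Ce^{-T^2/40}. \tag{27}$$

Let $S(x)$ be the smallest $\ell$ for which $x\in N_\ell$, and let $S(x)=2\ell_0$ if there is none. By (26), $\int_{Q'}S^{-k}dx\le T^C$. By construction,
$$S(x)^p\le(2e^{-T})^p+\sum_\ell(2\ell)^p1_{\{x\notin N_\ell\}}.$$
Lemma 4 and (27) now yield
$$T^{-C}e^{-RT}\le CTJ+Ce^{-pT}.$$
Since $R<p$, we obtain $J\ge T^{-C}e^{-RT}$. The same bound holds for $E|X-\hat X|^p$, because $|X-\hat X|\ge|\psi\cdot X-\psi\cdot\hat X|$. This completes the proof of Theorem 7. ■

**Proof of Proposition 8.** Take $\ell$ between $T^{-16}$ and $2T^{-16}$. For an open loop policy, the law of $N_\ell$ is the same under every $P_x$. So (26) gives
$$\int_{Q'}P_x(x\in N_\ell)\,dx\le CT^{3-4k}\to0.$$
With a standoff distance, $P_x(x\in N_\ell)=0$ for almost every $x\in Q'$ once $T^4\ell<r_{\min}$. In both cases, (27) gives $J\ge c\ell^p$. ■
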